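\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Limits of Error Resistance in the $\ell_1$ Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Talwar showed that a margin, together with a \emph{dense pancakes} condition, lets hinge loss minimization reach an error far below the rate of corruption in its training data. He proposed extending this theory to $\ell_1$-bounded classifiers on $\ell_\infty$-bounded data. We determine how far such an extension can go. Let $\gamma$ be the margin, and let $\beta$ be the fraction of points allowed to lie outside dense pancakes. We find a threshold at $\beta\approx 1/\log(1/\gamma)$. If $\beta=\omega(1/\log(1/\gamma))$, then under Gap-ETH no polynomial-time learner, proper or improper, can bring its error on the clean data a constant below a constant label noise rate. This holds even when, in every direction, a single pancake contains a $1-\beta$ fraction of the data. If $\beta\le c/\log(1/\gamma)$, then the classifier can be made constant-sparse, and error $\beta$ is achievable in polynomial time at any constant noise rate below half the pancake density. Unconditionally, the sample complexity jumps from logarithmic to polynomial in $1/\gamma$ at the same threshold.
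\end{abstract}

\section{Introduction}

When an $\eta$ fraction of the training labels is corrupted, a learner usually has to accept an error of about $\eta$ on the clean distribution. Call a learner \emph{error resistant} if it does better than this. Talwar~\cite{Tal20} gave a simple condition on the data that makes hinge loss minimization error resistant. Suppose that the clean data is linearly separable with margin $\gamma$. Suppose also that in every direction, all but a $\beta$ fraction of the points have a $\rho$ fraction of the data projecting within $\gamma/2$ of them. Under this dense pancakes condition, the hinge loss minimizer has error about $\beta$, however small $\beta$ is, at any malicious noise rate $\eta=O(\gamma\rho)$. For suitable mixtures of logconcave distributions, the tolerable rate improves to a constant~\cite{Tal20,She25}.

These results measure both classifiers and examples in the Euclidean norm. Talwar asked about other norms, and singled out the case in which the classifier is bounded in $\ell_1$ and the examples in $\ell_\infty$. This is the geometry of boosting and of $\ell_1$-regularized support vector machines. Two baselines carry over to it easily. The hinge loss still tolerates $\eta=\Omega(\gamma\rho)$, and exhaustive search tolerates any $\eta<\rho/2$. The factor of $\gamma$ between them leads to our main question: \emph{When do dense pancakes allow an efficient learner to be error resistant at a noise rate independent of the margin?}

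One would expect the answer to depend on the density $\rho$, since $\beta$ plays no role in either noise bound. For every fixed density, it is in fact decided by $\beta$.

\begin{thm}[Informal]\label{thm:informal}
Consider the $\ell_1$--$\ell_\infty$ geometry, and fix $\rho\in(0,1)$ and $0<\eta<\rho/2$.
\begin{enumerate}
\item If $\beta=\omega(1/\log(1/\gamma))$, then under Gap-ETH, no learner running in time $\mathrm{poly}(d/\gamma)$ achieves error $0.99\,\eta$ on the clean distribution under label noise of rate $\eta$. The learner may output any hypothesis, and the density may be as large as $1-\beta$.
\item If $\beta\le c/\log(1/\gamma)$ for a constant $c=c(\rho,\eta)>0$, then a learner running in time $\mathrm{poly}(d/\gamma)$ achieves error $\beta$, even if an $\eta$ fraction of the examples is replaced arbitrarily.
\end{enumerate}
\end{thm}

For instance, suppose that in every direction $99.9\%$ of the data lies in one slab of width $\gamma/2$, and that $49\%$ of the labels are flipped. Then error $0.1\%$ is attainable from $O(d)$ examples, but no efficient learner can guarantee error $48\%$.

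\subsection{Results and Techniques}

Formal statements appear in Section~\ref{sec:apps}. The first part of Theorem~\ref{thm:informal} also holds under ETH, at the cost of a power of $\log\log(1/\gamma)$ in $\beta$. We prove two further lower bounds.

\begin{thm}[Informal]\label{thm:informal2}
Let the density be $\rho=1-\beta$.
\begin{enumerate}
\item Even without noise, weak learning requires $2^{-O(1/\beta)}/\gamma$ examples in dimension $d=\mathrm{poly}(1/\gamma)$. Below the threshold, $O(\log(d/\gamma))$ examples suffice.
\item Under the Dense versus Random conjecture for hypergraphs, the noise tolerance of the hinge loss has the optimal exponent among efficient algorithms that return a large-margin linear classifier. None tolerates $\eta=\gamma^{1-\eps}$ once $\beta\ge C_\eps/\log(1/\gamma)$.
\end{enumerate}
\end{thm}

Our hard distributions are built from \textbf{spike vectors}. At each of $K$ dyadic scales $a$, a feature jumps up by $\sigma a$ with probability about $1/a$, as in the St.\ Petersburg game. An average of features feels only those scales at which it expects to see many jumps, and each such scale shifts it by $\sigma$. The shift can therefore be as large as $K\sigma$, while the fluctuations around it stay of order $\sigma$. This gives margin $\gamma\approx K\sigma$ and dense pancakes with $\beta\approx 1/K$. Bounded features leave room for about $\log(1/\gamma)$ scales, which explains the threshold.

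We hide the good direction by identifying features with the edges of a hypergraph. Each vertex emits downward jumps, which hit all of its edges at once. If the hypergraph is \textbf{spread}, the upward and downward shifts nearly cancel in every direction. If it has a \textbf{dense} part, the edges of that part share so few vertices that they rarely see a downward jump, and their average has a large margin.

To handle arbitrary hypotheses, we place two hypergraphs side by side, one dense and one spread. We then add \textbf{contested} examples, whose observed label is a coin flip and whose clean label says which hypergraph is dense. An error resistant learner must answer this question. We show that it is hard in the worst case, using an entropy bound on clique counts and a tournament argument.

Finally, a \textbf{sparsification} theorem shows that many scales are necessary. Under the pancake condition, a constant fraction of the support of any classifier can be removed while affecting only about a $\beta$ fraction of the points. After $O(\log(1/\gamma))$ such steps the classifier has constant support.

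The exponent in our running time depends on $\rho$ and $\eta$. We do not know whether the second part of Theorem~\ref{thm:informal2} extends to improper learners, and our results do not cover $\ell_p$-bounded classifiers for $1<p<2$.

Section~\ref{sec:prelims} gives the definitions. Sections~\ref{sec:spike} and~\ref{sec:hyper} construct the distributions, and Section~\ref{sec:cliques} constructs the hypergraphs. Section~\ref{sec:sparse} proves the sparsification theorem, and Section~\ref{sec:apps} derives the results for learning.

\subsection{Related Work}

Shen~\cite{She25} combined Talwar's framework with outlier removal to tolerate a constant malicious noise rate on logconcave mixtures. Adhikari and Zeng~\cite{AZ26} treat several classes and mixtures with bounded covariance. Closest to our geometry, Zeng and Shen~\cite{ZS25} learn sparse halfspaces on logconcave mixtures by minimizing the hinge loss over the intersection of an $\ell_1$ ball and an $\ell_2$ ball. These algorithms use moment bounds in addition to dense pancakes. Our lower bounds show that, above the threshold, some additional assumption is unavoidable in the $\ell_1$ geometry. Li~\cite{Li26} proves information-theoretic lower bounds on the margin in Shen's model, as well as barriers for sum-of-squares methods.

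Without the pancake condition, there are lower bounds for convex surrogates~\cite{LS11,BLSS12} and for proper learning with a margin~\cite{DKM19}. Improper agnostic learning of halfspaces is hard under average-case or lattice assumptions~\cite{Dan16,Tie23}, and there are barriers to basing such results on NP-hardness~\cite{ABX08}. We can start from worst-case satisfiability because error on the clean distribution cannot be estimated from the corrupted sample. Hopkins and Li~\cite{HL19} give related evidence that weak concentration is hard to exploit in robust mean estimation.

Several ingredients have classical origins. The logarithmic drift of St.\ Petersburg sums is due to Feller~\cite{Fel45}. The resulting entropy-like shift is a relative of Ribe's quasi-linear functional on $\ell_1$~\cite{Rib79}, and it also underlies entropy sketching~\cite{CC13}. Section~\ref{sec:cliques} is a form of birthday repetition~\cite{AIM14}, which was applied to dense subgraphs in~\cite{BKRW17,Man17}. Lemma~\ref{lem:count} is a robust variant of the Fisher--Ryan inequality~\cite{FR92}, with a proof in the spirit of the entropic Tur\'an theorem of Chao and Yu~\cite{CY24}. The use of dominating sets in tournaments follows Ko~\cite{Ko83}. Section~\ref{sec:sparse} combines Maurey's sampling~\cite{Pis81} with rounding in the style of Beck and Fiala~\cite{BF81}.

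\section{Preliminaries}\label{sec:prelims}

Examples are pairs $(x,y)\in[-1,1]^d\times\{-1,+1\}$, and we write $z=yx$. Linear classifiers are vectors in $B_1=\{v\in\R^d:\|v\|_1\le1\}$. A distribution $\mu$ on examples has \emph{margin} $\gamma$ if some $v^\star\in B_1$ satisfies $\ip{v^\star}{z}\ge\gamma$ almost surely. We assume $\gamma\le1/2$, and $\log$ is to base $2$.

\medskip\noindent\textbf{Dense Pancakes Condition:} We use Talwar's definition, with directions normalized in $\ell_1$.

\begin{defn}
The $v$-pancake at $z$ is the set $\{z':|\ip{v}{z-z'}|\le\tau\}$. It is \emph{dense} if its $\mu$-measure is at least $\rho$. We say that $\mu$ has $(\tau,\rho,\beta)$-dense pancakes if for every $v$ with $\|v\|_1=1$, the $v$-pancake at $z\sim\mu$ is dense with probability at least $1-\beta$. The class $\cP(\gamma,\rho,\beta)$ consists of the distributions with margin $\gamma$ and $(\gamma/2,\rho,\beta)$-dense pancakes.
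\end{defn}

Shrinking $v$ enlarges its pancakes, so the condition holds for all $v\in B_1$. If every projection $\ip{v}{z}$ lies in some interval of length $\tau$ with probability $1-\beta$, then $\mu$ has $(\tau,1-\beta,\beta)$-dense pancakes. In the other direction, every $\mu\in\cP(\gamma,\rho,\beta)$, $v\in B_1$ and $\theta\in\R$ satisfy
\begin{equation}\label{eq:transfer}
\Pr_\mu[\ip{v}{z}\le\theta+\gamma/2]<\rho\quad\Longrightarrow\quad\Pr_\mu[\ip{v}{z}\le\theta]\le\beta,
\end{equation}
because no point with $\ip{v}{z}\le\theta$ can then have a dense pancake.

\medskip\noindent\textbf{Error Models:} Under \emph{label noise} of rate $\eta$, the learner receives independent examples $(x,\tilde y)$, where $(x,y)\sim\mu$ and $\Pr[\tilde y\ne y]\le\eta$. Under \emph{nasty noise} of rate $\eta$, an adversary inspects a clean sample and replaces up to an $\eta$ fraction of it. Our lower bounds use the first model and our algorithms handle the second. Error is always measured on $\mu$. A learner is given $d$ and $\gamma$, and must succeed with probability $2/3$. It is \emph{efficient} if it runs in time $\mathrm{poly}(d/\gamma)$ and its hypothesis, which may be randomized, can be evaluated in that time.

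The following baseline is proved in Appendix~\ref{app:base}.

\begin{prop}\label{prop:base}
Let $\mu\in\cP(\gamma,\rho,\beta)$, with nasty noise of rate $\eta$. If $\eta\le\gamma\rho/20$, then with probability $0.99$, the hinge loss minimizer over $B_1$ on $O(d/\rho^2)$ examples has margin at least $\gamma/4$ on a $1-\beta$ fraction of $\mu$. If $\eta<\rho/2$, an inefficient learner achieves error $\beta$ from $O(d/(\rho-2\eta)^2)$ examples.
\end{prop}

\noindent\textbf{Complexity Assumptions:} All three assumptions below concern randomized algorithms.
\begin{itemize}
\item \emph{ETH}~\cite{IPZ01}: satisfiability of 3CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$.
\item \emph{Gap-ETH}~\cite{Din16,MR17}: for some $c,\zeta>0$, no algorithm running in time $O(2^{cm})$ distinguishes satisfiable 3CNF formulas with $m$ clauses from those in which every assignment satisfies at most $(1-\zeta)m$ clauses.
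\item \emph{Dense versus Random}~\cite[Conjecture 1.5]{CDM17}: let $0<D<D'<r-1$ be constants and let $k^{1+D}\le n^{(1+D')/2}$. No polynomial-time algorithm distinguishes the following $r$-uniform hypergraphs on $n$ vertices with high probability. The first contains each edge independently with probability $n^{D'-(r-1)}$. The second is arbitrary, except that its densest $k$-vertex subhypergraph has average degree $k^D$.
\end{itemize}

\noindent\textbf{Standard Tools:} Let $X$ be a Poisson variable or a sum of independent indicators, with mean $M$. The Chernoff bounds give
\begin{equation}\label{eq:chernoff}
\Pr\big[X\notin[M/2,2M]\big]\le2e^{-M/8},\qquad \Pr[X\ge R]\le2^{-R}\ \text{ for }R\ge6M.
\end{equation}
The Motzkin--Straus theorem~\cite{MS65} says that in a graph with clique number at most $\alpha$, two independent samples from any distribution on vertices are adjacent with probability at most $1-1/\alpha$. Dinur's PCP theorem~\cite{Din07} gives constants $c_0,\zeta>0$ and a polynomial-time reduction from 3SAT with $n$ clauses to the gap problem above with at most $n\log^{c_0}n$ clauses.

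\section{The Spike Lemma}\label{sec:spike}

Our construction has two parameters: an integer $K$, which we always take larger than a suitable absolute constant, and a real number $A\ge4$. The \emph{scales} are the $K$ numbers $a\in\{A,2A,\dots,2^{K-1}A\}$. We set
\begin{equation}\label{eq:params}
\delta=\frac1{60},\qquad g=2^K,\qquad \sigma=\frac1{Ag^2},\qquad \gamma=\frac{K\sigma}2,\qquad t=\delta K\sigma=\frac\gamma{30},\qquad \beta_0=\frac{8\sigma}{t}=\frac{480}K .
\end{equation}

\begin{defn}
Let $\Gamma_i\subseteq[d]$ be finitely many \emph{groups} of features, with \emph{rates} $\lambda_i\ge0$ such that $\sum_{i:f\in\Gamma_i}\lambda_i\le1$ for each feature $f$. The associated \emph{spike vector} is $Z=Z^\uparrow-Z^\downarrow$, where
\[
Z^\uparrow=\sigma\sum_a\sum_{f\in[d]} a\,N_{f,a}\one_{\{f\}},\qquad Z^\downarrow=\sigma\sum_a\sum_i a\,N'_{i,a}\one_{\Gamma_i},
\]
and $N_{f,a}$ and $N'_{i,a}$ are independent Poisson variables with means $1/a$ and $\lambda_i/a$.
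\end{defn}

Write $v(\Gamma)=\sum_{f\in\Gamma}v_f$ and $\theta_a=t/(\sigma a)=\delta K/a$. The \emph{center} of a direction $v$ is
\[
c(v)=\sigma\sum_a\Big(\sum_{f:\,|v_f|\le\theta_a}v_f-\sum_{i:\,|v(\Gamma_i)|\le\theta_a}\lambda_i\,v(\Gamma_i)\Big).
\]
For a set $F$ of features, let $v_F=\one_F/|F|$.

\begin{lem}[Spike Lemma]\label{lem:spike}
Every spike vector satisfies the following.
\begin{enumerate}
\item For every $v\in B_1$, we have $|\ip{v}{Z}-c(v)|\le t$ except with probability $\beta_0$.
\item $Z\in[-1,1]^d$ except with probability $d\,(4/A)^ge^{-g}$.
\item $\ip{v_F}{Z^\uparrow}\in[\gamma,4\gamma]$ except with probability $2K\exp(-|F|/(4Ag))$.
\end{enumerate}
\end{lem}

\begin{proof}
Index the features and the groups together by $j$. A feature $f$ has rate $\lambda_j=1$ and weight $w_j=|v_f|$, and a group $\Gamma$ has weight $w_j=|v(\Gamma)|$. Then $\sum_j\lambda_jw_j\le2$. The pair $(j,a)$ contributes jumps of magnitude $\sigma aw_j$ to $\ip{v}{Z}$, at rate $\lambda_j/a$. Call the pair large if $\sigma aw_j>t$, and small otherwise.

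By summing a geometric series, the total rate of the large pairs is at most $\sum_j2\lambda_j\sigma w_j/t\le4\sigma/t$. This bounds the probability that any of them jumps. The contribution of the small pairs has mean $c(v)$ and variance
\[
\sum_j\sum_{a:\,\sigma aw_j\le t}\lambda_j\sigma^2w_j^2\,a\le\sum_j2\lambda_j\sigma w_jt\le4\sigma t.
\]
By Chebyshev's inequality, it deviates from $c(v)$ by more than $t$ with probability at most $4\sigma/t$. This proves the first claim.

A given feature is hit by a Poisson number of jumps, with mean at most $4/A\le1$. Each has magnitude at most $\sigma Ag/2=1/(2g)$. The probability of $2g$ or more jumps is at most $(4/A)^{2g}/(2g)!\le(4/A)^ge^{-g}$, which gives the second claim.

Finally, $\ip{v_F}{Z^\uparrow}=\sigma\sum_aX_a/\E X_a$, where $X_a$ is Poisson with mean $|F|/a\ge2|F|/(Ag)$. The third claim follows from~\eqref{eq:chernoff} and a union bound over the scales.
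\end{proof}

\section{Hiding the Margin in a Hypergraph}\label{sec:hyper}

Let $H$ be an $r$-uniform hypergraph, possibly with repeated edges. Its spike vector has one feature for each edge. It has one group for each vertex $i$, consisting of the edges that contain $i$, with rate $\lambda_i=1/r$.

\begin{defn}
The hypergraph $H$ is \emph{dense} if some set of $P\le A/g$ vertices contains at least $2Ag^2$ edges. It is \emph{spread} if for every vertex set $U$ with $|U|\le rAg$, at most $g^\delta|U|/r$ edges have more than $\delta r$ of their vertices in $U$.
\end{defn}

A dense hypergraph has a direction with a large margin.

\begin{lem}\label{lem:dense}
If $H$ is dense, witnessed by $P$ vertices, then some $v^\star\in B_1$ satisfies
\[
\Pr\big[|\ip{v^\star}{Z}|<\gamma\big]\le2Ke^{-g/4},\qquad \Pr\big[\ip{v^\star}{Z}<0\big]\le 2P/A\le2/g.
\]
\end{lem}

\begin{proof}
Let the $P$ vertices contain $S\ge2Ag^2$ edges. In this subhypergraph, repeatedly delete a vertex of degree less than $S/(2P)$ together with its edges. The remaining edge set $F$ has $S/2\le|F|\le S$. Put $v^\star=v_F$. Every vertex $i$ met by $F$ has $v^\star(\Gamma_i)\ge1/(2P)$.

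By Lemma~\ref{lem:spike}(3), $\ip{v^\star}{Z^\uparrow}\in[\gamma,4\gamma]$ except with probability $2Ke^{-g/4}$. The vertices met by $F$ jump at total rate at most $2P/A$. If none of them jumps, then $\ip{v^\star}{Z^\downarrow}=0$. Otherwise $\ip{v^\star}{Z^\downarrow}\ge\sigma A/(2P)\ge\sigma g/2\ge5\gamma$. Both bounds follow.
\end{proof}

In a spread hypergraph, every projection stays close to zero.

\begin{lem}\label{lem:spread}
If $H$ is spread, then for every $v\in B_1$ we have $|\ip{v}{Z}|\le6t$ except with probability $2\beta_0$.
\end{lem}

\begin{proof}
First let $v\ge0$, and put $U_a=\{i:v(\Gamma_i)>\theta_a\}$. Since $\sum_iv(\Gamma_i)\le r$, we have $|U_a|\le r/\theta_a\le rAg$. An edge $f$ with $v_f>\theta_a$ lies entirely in $U_a$. Therefore
\[
\frac{c(v)}\sigma=\sum_a\sum_fv_f\Big(\one[v_f\le\theta_a]-\frac{|f\setminus U_a|}r\Big)=\sum_a\sum_{f:\,v_f\le\theta_a}v_f\,\frac{|f\cap U_a|}r .
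\]
We split the pairs $(a,f)$ in the last sum into three kinds.
\begin{itemize}
\item Pairs with $|f\cap U_a|\le\delta r$ contribute at most $\delta K$.
\item Pairs with $\delta g^{-\delta}\theta_a<v_f\le\theta_a$ contribute at most $2\delta K$, because each $f$ satisfies these inequalities for at most $\delta K+\log(1/\delta)+1\le2\delta K$ scales.
\item For each $a$, spreadness leaves at most $g^\delta|U_a|/r\le g^\delta/\theta_a$ other edges, each of weight at most $\delta g^{-\delta}\theta_a$. Over all scales they contribute at most $\delta K$.
\end{itemize}
Hence $0\le c(v)\le4t$. By Lemma~\ref{lem:spike}(1), $\ip{v}{Z}\in[-t,5t]$ except with probability $\beta_0$. For general $v$, apply this to its positive and negative parts and subtract.
\end{proof}

We can now turn an error resistant learner into an algorithm for hypergraphs.

\begin{thm}\label{thm:select}
Fix $0<\xi<\eta<1/2$ and an efficient learner, and let $K$ be sufficiently large. Suppose that the learner achieves error $\eta-\xi$ on $\cP(\gamma,1-4\beta_0,4\beta_0)$ under label noise of rate $\eta$. Let $H_+$ and $H_-$ be hypergraphs of total size $M$, where $M/\gamma\le e^{\sqrt g}$, such that one is dense and the other is spread. Then the dense one can be identified with probability $0.6$ in time $\mathrm{poly}(M/\gamma)$.
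\end{thm}

\begin{proof}
Let $\eta'=\eta-\xi/2$. To generate an example, draw independent spike vectors $Z_+$ and $Z_-$ of the two hypergraphs.
\begin{itemize}
\item With probability $1-2\eta'$, output $x=(Z_+,Z_-)$ with label $\tilde y=+1$.
\item With probability $2\eta'$, output the \emph{contested} point $x=(Z_+,-Z_-)$ with a uniform label $\tilde y$.
\end{itemize}
This does not require knowing which hypergraph is dense, and it can be simulated in polynomial time with negligible statistical error.

Let $y^\star\in\{+,-\}$ be the index of the dense hypergraph. Write $Z_{\rm d}$ for its spike vector and $Z_{\rm s}$ for the other one. Take $v^\star$ from Lemma~\ref{lem:dense}, extended by zero to the spread block. Let $\mathcal G$ be the event that $x\in[-1,1]^d$ and $|\ip{v^\star}{x}|\ge\gamma$. It fails with probability at most $\kappa=de^{-g}+2Ke^{-g/4}$. Since $\mathrm{poly}(M/\gamma)\cdot\kappa=o(1)$ as $K\to\infty$, we may analyze the learner as if all its examples were conditioned on $\mathcal G$.

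Define the clean label $y=\mathrm{sign}\ip{v^\star}{x}$, and let $\mu$ be the law of $(x,y)$ given $\mathcal G$. Then $\mu$ has margin $\gamma$. Conditioning changes any probability by at most $\kappa$. Except with probability $2/g+\kappa$ we have $\ip{v^\star}{Z_{\rm d}}\ge\gamma$. In that case $y=+1$ on an uncontested point and $y=y^\star$ on a contested point. So the label noise has rate at most $\eta'+2/g+2\kappa\le\eta$.

In the same case, $z=yx$ equals $Z_{\rm d}$ on the dense block and $\pm Z_{\rm s}$ on the spread block, whether or not $x$ is contested. Let $v\in B_1$ have blocks $v_{\rm d}$ and $v_{\rm s}$. Lemma~\ref{lem:spike}(1) and Lemma~\ref{lem:spread} give
\[
\Pr_\mu\big[|\ip{v}{z}-c(v_{\rm d})|>7t\big]\le3\beta_0+2/g+2\kappa\le4\beta_0 .
\]
As $14t<\gamma/2$, we conclude that $\mu\in\cP(\gamma,1-4\beta_0,4\beta_0)$.

With probability $2/3-o(1)$, the learner therefore returns a hypothesis $h$ with error at most $\eta'-\xi/2$ on $\mu$. Let $p$ be the probability that $h(x)\ne y^\star$ on a fresh contested point. The error of $h$ is at least $2\eta'p-o(1)$, so $p\le1/2-\xi/3$. A majority vote of $h$ over $O(1/\xi^2)$ contested points then equals $y^\star$ with probability $0.99$.
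\end{proof}

\section{Spread Hypergraphs: From Cliques to Edges}\label{sec:cliques}

In this section we map graphs with a large clique to dense hypergraphs, and graphs without one to spread hypergraphs. The main step is a counting lemma.

\begin{lem}\label{lem:count}
Let $G$ be a graph on at most $N$ vertices with clique number at most $\alpha$, where $\alpha\ge2\ell$. Let $\mathcal U$ be a family of $\ell$-sets of vertices. Let $\mathcal W$ be the family of $2\ell$-cliques that have at least a $\delta/2$ fraction of their $\ell$-subsets in $\mathcal U$. Then
\[
|\mathcal W|\le\binom\alpha{2\ell}\left(N^{O(\sqrt\ell)}\,|\mathcal U|\Big/\binom\alpha\ell\right)^2 .
\]
\end{lem}

\begin{proof}
Assume that $\mathcal W$ is nonempty. Let $X_1,\dots,X_{2\ell}$ be a uniformly random ordering of a uniformly random $W\in\mathcal W$. Write $\mathsf H$ for entropy in nats, and put $h_i=\mathsf H(X_{i+1}\mid X_1,\dots,X_i)$ for $0\le i<2\ell$. By exchangeability, $h_i-h_{i+1}$ is the mutual information between $X_{i+1}$ and $X_{i+2}$ given $X_1,\dots,X_i$.

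Fix $X_1,\dots,X_i$. The next two vertices have the same conditional law. It is supported on the common neighborhood of $X_1,\dots,X_i$, which has clique number at most $\alpha-i$. These two vertices are always adjacent. By Motzkin--Straus, two independent samples from their law are adjacent with probability at most $1-1/(\alpha-i)$. The data processing inequality now gives
\[
h_i-h_{i+1}\ge\ln\frac{\alpha-i}{\alpha-i-1}.
\]
So the sequence $h_i-\ln(\alpha-i)$ is non-increasing, and its sum over $i<2\ell$ is at most twice its sum over $i<\ell$. With $T=\{X_1,\dots,X_\ell\}$, this reads
\begin{equation}\label{eq:entropy}
\ln|\mathcal W|-\ln\binom\alpha{2\ell}\le2\Big(\mathsf H(T)-\ln\binom\alpha\ell\Big).
\end{equation}

It remains to bound $\mathsf H(T)$. Let $J=\min_{T'\in\mathcal U}|T\setminus T'|$. Given $W$, the set $T$ is a uniform $\ell$-subset of $W$, and exchanging one element of $T$ changes $J$ by at most $1$. Azuma's inequality for the martingale that exposes $X_1,\dots,X_\ell$ gives
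\[
\delta/2\le\Pr[J=0\mid W]\le\exp\big(-\E[J\mid W]^2/(2\ell)\big).
\]
Thus $\E J=O(\sqrt\ell)$. The set $T$ is determined by $J$, a nearest member of $\mathcal U$, and a list of $2J$ vertices. Hence $\mathsf H(T)\le\ln|\mathcal U|+\ln(\ell+1)+2\,\E J\cdot\ln N$. Substituting this into~\eqref{eq:entropy} proves the lemma.
\end{proof}

\begin{thm}\label{thm:cliques}
Let $m$ be large, let $m^{-1/10}\le\eps\le1/100$, and let $k\in[m/2,m]$ be an integer. Put $\Delta=\lceil\eps^2m\rceil$ and $K=\lfloor\eps^4m/10\rfloor$. There are integers $A$ and $r$, depending only on $m,\eps,k$, and a randomized map from graphs $G$ on at most $3m$ vertices to $r$-uniform hypergraphs $H$, such that:
\begin{enumerate}
\item if $G$ has a $k$-clique, then $H$ is dense with probability $1-o(1)$;
\item if $G$ has clique number at most $k-\Delta$, then $H$ is spread with probability $1-o(1)$;
\item $K\le\log(1/\gamma)\le m$, and both $1/\gamma$ and the running time are $2^{O(m\eps\log(1/\eps))}$.
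\end{enumerate}
\end{thm}

\begin{proof}
Set
\[
\ell=\lceil\eps m\rceil,\qquad r=m^2,\qquad Q_1=\binom k\ell,\qquad Q_2=\binom k{2\ell},\qquad A=rgQ_1,\qquad \pi=\frac{4Ag^2}{Q_2}.
\]
Since $k\ge6\ell$, we have $Q_2\ge2^\ell Q_1$, and so $\pi\le4rg^32^{-\ell}\le1$. Note also that $K\ge m^{3/5}/11$.

The vertices of $H$ are the pairs $(j,T)$, where $j\in[r]$ and $T$ is an $\ell$-set of vertices of $G$. Keep each $2\ell$-clique $W$ of $G$ independently with probability $\pi$. For each kept $W$, draw independent uniform $\ell$-subsets $T_1,\dots,T_r\subset W$, and add the edge $\{(1,T_1),\dots,(r,T_r)\}$. The third claim follows from $g\le1/\gamma\le Q_2\le2^m$ and $Q_2\le\binom{3m}{2\ell}=2^{O(m\eps\log(1/\eps))}$.

\medskip\noindent\textbf{Case 1: $G$ has a $k$-clique.} The $2\ell$-subsets of this clique produce $4Ag^2$ edges in expectation, and at least half as many with probability $1-o(1)$. These edges lie in a set of $rQ_1=A/g$ vertices. So $H$ is dense.

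\medskip\noindent\textbf{Case 2: $G$ has clique number at most $\alpha=k-\Delta$.} Using $(1-x)/(1-x')\le e^{-(x-x')}$ for $0\le x'\le x<1$, we get
\[
\frac{\binom\alpha{2\ell}\big/\binom\alpha\ell^2}{Q_2/Q_1^2}=\prod_{i<\ell}\frac{1-\ell/(\alpha-i)}{1-\ell/(k-i)}\le\exp\Big(-\frac{\ell^2\Delta}{m^2}\Big)\le g^{-10}.
\]
Fix a nonempty vertex set $U$ with $|U|\le rAg=r^2g^2Q_1$. Let $\mathcal U$ be the family of $\ell$-sets that appear in $U$, and define $\mathcal W$ as in Lemma~\ref{lem:count}. The factor $(3m)^{O(\sqrt\ell)}$ in that lemma is at most $g$. So the expected number of kept members of $\mathcal W$ is
\[
\pi|\mathcal W|\le\frac{4rg^3Q_1}{Q_2}\cdot\frac{Q_2}{g^{10}Q_1^2}\cdot g^2|U|^2\le4r^3g^{-3}|U|\le|U|.
\]
By~\eqref{eq:chernoff}, a clique outside $\mathcal W$ produces an edge with more than $\delta r$ vertices in $U$ with probability at most $2e^{-\delta r/16}\le2^{-3m}$. There are at most $2^{3m}$ cliques.

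The number of edges with more than $\delta r$ vertices in $U$ is thus a sum of independent indicators with mean at most $2|U|$. Since $g^\delta/r\ge m^2$, it exceeds $g^\delta|U|/r$ with probability at most $2^{-m^2|U|}$, by~\eqref{eq:chernoff}. There are at most $2^{4mu}$ vertex sets of size $u$. A union bound shows that $H$ is spread with probability $1-o(1)$.
\end{proof}

\section{Sparsifying the Classifier}\label{sec:sparse}

Sampling approximates any $v\in B_1$ to accuracy $\tau$, on most points, by a vector with $O(1/\tau^2)$ nonzero coordinates. We show that dense pancakes remove the dependence on $\tau$ when $\beta\log(1/\tau)$ is small.

\begin{thm}\label{thm:sparse}
Let $\mu$ have $(\tau,\rho,\beta)$-dense pancakes, with $\tau\le1/2$. For every $v\in B_1$ and every integer $s\ge1$, there is an $s$-sparse $v'\in B_1$ with
\[
\Pr_\mu\big[|\ip{v-v'}{z}|>\tau/2\big]=O\Big(\frac{\beta\log(1/\tau)}{\rho^2}+\frac1{\rho^3s}\Big).
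\]
\end{thm}

Put $R=8\tau/\rho$ and $b_0=\lceil80/\rho\rceil$. For a set $I$ of coordinates, let $z_I$ be the restriction of $z$ to $I$. We first show that $z_I$ is usually close to a subspace of small dimension.

\begin{lem}\label{lem:cover}
For every $I$ of size $b\ge3$, there is a subspace $V_I\subseteq\R^I$ of dimension at most $4/\rho$ such that $z_I$ is within Euclidean distance $bR$ of $V_I$, except with probability $2\beta$.
\end{lem}

\begin{proof}
Let $u$ be uniform on the Euclidean sphere of radius $b^{-1/2}$ in $\R^I$, so that $u\in B_1$. A coordinate of a uniform unit vector in $\R^b$ has density at most $\sqrt{b/(2\pi)}$. Hence $\Pr_u[|\ip{u}{w}|\le\tau]\le b\tau/\|w\|_2$ for all $w\ne0$.

Call $z$ typical if its $u$-pancake is dense with probability at least $1/2$ over $u$. By Markov's inequality, $z\sim\mu$ is typical except with probability $2\beta$. For typical $z$ and an independent $z'\sim\mu$,
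\[
\rho/2\le\Pr_{u,z'}\big[|\ip{u}{z-z'}|\le\tau\big]\le\Pr_{z'}\big[\|z_I-z'_I\|_2\le bR/2\big]+\rho/4 .
\]
So the ball of radius $bR/2$ around $z_I$ has mass at least $\rho/4$. A maximal disjoint family of such balls has at most $4/\rho$ members, and every typical $z_I$ is within $bR$ of one of their centers. Let $V_I$ be the span of these centers.
\end{proof}

Applying this at all block sizes reduces the average distance.

\begin{lem}\label{lem:multi}
Let $|I|=b=2^jb_0$ for an integer $j\ge0$. There are a subspace $W_I\subseteq\R^I$ of dimension at most $b/10$ and a map $z\mapsto\psi_I(z)\in\R^I$ such that
\[
\Pr[z_I-\psi_I(z)\notin W_I]\le2\beta,\qquad\E\|\psi_I(z)\|_2^2\le(b_0b+8\beta b^2)R^2 .
\]
\end{lem}

\begin{proof}
If $j=0$, let $W_I=V_I$. Otherwise split $I$ into halves $I'$ and $I''$, and let $W_I=V_I+(W_{I'}\oplus W_{I''})$. The recursion involves fewer than $2b/b_0$ blocks, so $\dim W_I\le8b/(\rho b_0)\le b/10$.

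Call $z$ good for $I$ if $z_I$ is within distance $bR$ of $W_I$. By Lemma~\ref{lem:cover}, this fails with probability at most $2\beta$. Let $\psi_I(z)$ be the component of $z_I$ orthogonal to $W_I$ if $z$ is good for $I$, and zero otherwise. Then $\|\psi_I\|_2\le bR$ always, which settles $j=0$. If $z$ is good for both halves, then $\|\psi_I\|_2^2\le\|\psi_{I'}\|_2^2+\|\psi_{I''}\|_2^2$. By induction,
\[
\E\|\psi_I\|_2^2\le2\big(b_0b/2+2\beta b^2\big)R^2+4\beta b^2R^2=(b_0b+8\beta b^2)R^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:step}
Let $v\in B_1$ have support size $m\ge4b_0$. There is a vector $u$ such that $v+u$ and $v-u$ both lie in $B_1$ and have support size at most $15m/16$. Moreover, except with probability $2\beta$, $\ip{u}{z}$ equals a function $\phi(z)$ with $\E\phi^2\le(40b_0/m+80\beta)R^2$.
\end{lem}

\begin{proof}
Choose $b=2^jb_0\in(m/4,m/2]$. Let $I$ index the $b$ nonzero entries of $v$ that are smallest in absolute value, so that $|v_i|\le1/b$ on $I$. Let $\Lambda$ be the diagonal matrix with entries $v_i$ for $i\in I$, and let $\Sigma=\E[\Lambda\psi_I\psi_I^\top\Lambda]$. Lemma~\ref{lem:multi} gives $\operatorname{tr}\Sigma\le(b_0/b+8\beta)R^2$.

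Consider the vectors $w\in[-1,1]^I$ that are orthogonal to the top $\lfloor b/10\rfloor$ eigenvectors of $\Sigma$ and satisfy
\[
\Lambda w\perp W_I,\qquad\sum_iw_i=0,\qquad\sum_i|v_i|w_i=0 .
\]
These are at most $b/5+2\le b/4$ homogeneous equations. So a vertex $w$ of this polytope has at most $b/4$ entries in $(-1,1)$. Since the entries sum to zero, at least $b/4$ of them equal $1$ and at least $b/4$ equal $-1$.

Put $u=\Lambda w$. Both $v+u$ and $v-u$ have the same $\ell_1$ norm as $v$, and each has lost at least $b/4>m/16$ coordinates. Except with probability $2\beta$, we have $\ip{u}{z}=\phi(z):=\ip{u}{\psi_I(z)}$. Finally,
\[
\E\phi^2=w^\top\Sigma w\le\frac{\operatorname{tr}\Sigma}{\lfloor b/10\rfloor+1}\,\|w\|_2^2\le10\operatorname{tr}\Sigma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
We may assume $s\ge4b_0$, since the bound is vacuous otherwise. Write $v$ as the mean of a random vector that is either zero or a signed coordinate vector, and average $\lceil s/\tau^2\rceil$ independent copies. Some outcome $v_0\in B_1$ satisfies $\E_\mu\ip{v-v_0}{z}^2\le\tau^2/s$. So $|\ip{v-v_0}{z}|\le\tau/4$ except with probability $16/s$.

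Starting from $v_0$, apply Lemma~\ref{lem:step} until the support has size at most $s$, and call the result $v'$. This takes $L=O(\log(1/\tau))$ steps. At each step, choose between $+u$ and $-u$ so that the signed function $\pm\phi$ has nonpositive inner product in $L_2(\mu)$ with the sum of the earlier signed functions. The support sizes decrease geometrically, so their reciprocals sum to at most $16/s$. The total $\Phi$ of the signed functions therefore satisfies
\[
\E\Phi^2\le(640b_0/s+80\beta L)R^2 .
\]
Except with probability $2\beta L$, we have $\ip{v'-v_0}{z}=\Phi(z)$. Markov's inequality gives $\Pr[|\Phi|>\tau/4]\le16\,\E\Phi^2/\tau^2$. Adding the three failure probabilities proves the theorem.
\end{proof}

\section{Applications}\label{sec:apps}

We now derive the results announced in the introduction. In this section, $C$ denotes a sufficiently large absolute constant.

\medskip\noindent\textbf{Error Resistance above the Threshold}

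\begin{thm}[Hardness for arbitrary learners]\label{thm:hard}
Fix $0<\xi<\eta<1/2$, and let $\beta=B(\gamma)/\log(1/\gamma)\le1/2$. Assume one of the following:
\begin{enumerate}
\item[(a)] Gap-ETH holds, and $B(\gamma)\to\infty$ as $\gamma\to0$;
\item[(b)] ETH holds, and $B(\gamma)\ge(\log\log(1/\gamma))^C$;
\item[(c)] the Dense versus Random conjecture holds, and $B(\gamma)\ge C$.
\end{enumerate}
Then no efficient learner achieves error $\eta-\xi$ on $\cP(\gamma,1-\beta,\beta)$ under label noise of rate $\eta$, for all $d$ and all sufficiently small $\gamma$.
\end{thm}

\begin{proof}
Suppose that such a learner exists.

\medskip\noindent\textbf{Cases (a) and (b).} Take a 3CNF formula with $m$ clauses. Let $\eps$ be as in Theorem~\ref{thm:cliques}, with $1/\eps$ an integer. The parameters of that theorem satisfy $4\beta_0=O(\eps^{-4})/\log(1/\gamma)$. So the learner meets the hypothesis of Theorem~\ref{thm:select} provided that
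\begin{equation}\label{eq:B}
B(\gamma)\ge C_1\eps^{-4}
\end{equation}
for an absolute constant $C_1$. Assume this for now. The size condition $M/\gamma\le e^{\sqrt g}$ holds because $M/\gamma=2^{O(m)}$.

The \emph{value} of a partial assignment is the largest number of clauses satisfied by one of its extensions. Form a graph whose vertices are the occurrences of literals not falsified by the partial assignment. Join two occurrences if they lie in different clauses and do not contradict each other. This graph has at most $3m$ vertices, and its clique number is the value.

Theorems~\ref{thm:cliques} and~\ref{thm:select} therefore give a \emph{comparison at level $k$} for each $k\in[m/2,m]$. It receives two partial assignments and declares a winner. If one has value at least $k$ and the other has value at most $k-\Delta$, then the former wins. Taking the majority of $m^2$ independent runs makes the error probability $2^{-\Omega(m^2)}$. On other inputs the winner is arbitrary, and we enforce the same time bound.

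Split the variables into $1/\eps$ blocks of size at most $\lceil3\eps m\rceil$. We build lists $L_0,L_1,\dots,L_{1/\eps}$, where $L_j$ consists of at most $3m+1$ assignments to the first $j$ blocks. If the formula is satisfiable, $L_j$ will contain an assignment of value at least $k_j=m-j\Delta$. The list $L_0$ contains the empty assignment.

Given $L_j$, extend its members to the next block in all possible ways, and compare every pair of these candidates at level $k_j$. This yields a tournament on at most $2^{3m}$ candidates. Repeatedly move into $L_{j+1}$ a candidate that beats at least half of the other remaining candidates, and discard those that it beats. This ends after at most $3m+1$ choices.

Some candidate has value at least $k_j$. Either it belongs to $L_{j+1}$, or it was beaten by a member of $L_{j+1}$, whose value must then exceed $k_j-\Delta$. So the invariant is preserved. For a satisfiable formula, with probability $1-o(1)$ the final list contains a complete assignment satisfying at least $m-\Delta/\eps\ge(1-2\eps)m$ clauses, and this can be checked directly. The total time is $2^{O(m\eps\log(1/\eps))}$, where the implied constant depends only on the learner.

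In case (a), take $\eps$ to be a small enough constant. Since $\gamma\le2^{-K}\to0$, condition~\eqref{eq:B} holds for large $m$, and we have contradicted Gap-ETH.

In case (b), start from a formula with $n$ clauses and apply Dinur's reduction. We may assume $n\le m\le n\log^{c_0}n$. Take $1/\eps=\lceil\log^{c_0+1}m\rceil$. Since $\log\log(1/\gamma)\ge\log K\ge\frac12\log m$, condition~\eqref{eq:B} holds for large $m$ when $C\ge4c_0+5$. The running time is $2^{o(n)}$, which contradicts ETH.

\medskip\noindent\textbf{Case (c).} For an integer constant $D\ge4$, take $D'=D+1$ and $r=2(D+3)/\delta$. Let $k$ be the largest power of two with $k^D\le\sqrt n$. Choose $K$ and $A$ by
\begin{equation}\label{eq:dvr}
g=k,\qquad A=k^{D-2},\qquad\text{so that}\qquad\gamma=K/(2k^D)\quad\text{and}\quad\log(1/\gamma)\le DK .
\end{equation}
In the planted case, $k\le A/g$ vertices contain $k^{D+1}/r\ge2Ag^2$ edges, so the hypergraph is dense. In the random case, let $1\le|U|\le rAg\le\sqrt n$. The expected number of edges with at least $\delta r$ vertices in $U$ is at most $n^{D+2}(|U|/n)^{\delta r}\le1$. Since $g^\delta/r=n^{\Omega(1)}$, inequality~\eqref{eq:chernoff} and a union bound show that the hypergraph is spread with probability $1-2^{-n^{\Omega(1)}}$.

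Now take $D=4$. Then $4\beta_0\le C/\log(1/\gamma)$, and $M/\gamma=\mathrm{poly}(n)$, so Theorem~\ref{thm:select} applies. Given an input hypergraph, sample $n$ random hypergraphs and shuffle the input among them. Run the procedure of Theorem~\ref{thm:select} on every pair, amplified by repetition. Accept if the input wins all of its comparisons. A planted input is accepted with probability $1-o(1)$. By symmetry, a random input is accepted with probability at most $1/(n+1)$. This contradicts the conjecture.
\end{proof}

\noindent\textbf{Error Resistance below the Threshold}

\begin{thm}[Efficient learning]\label{thm:alg}
Fix $\rho\in(0,1]$ and $\eta<\rho/2$. There is a constant $c>0$ such that whenever $\beta\le c/\log(1/\gamma)$, an efficient learner achieves error $\beta$ on $\cP(\gamma,\rho,\beta)$ under nasty noise of rate $\eta$. It uses $O(\log(d/\gamma))$ examples and returns a linear classifier with $O(1)$ nonzero coordinates. All constants depend only on $\rho$ and $\eta$.
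\end{thm}

\begin{proof}
Let $\xi=(\rho-2\eta)/4$ and $\mathrm{err}(v)=\Pr_\mu[\ip{v}{z}\le\gamma/2]$. Choose $c$ and $s$ so that the bound in Theorem~\ref{thm:sparse}, with $\tau=\gamma/2$, is at most $\xi$. Let $\mathcal N$ be the set of $s$-sparse vectors in $B_1$ whose entries are multiples of $\gamma/(8s)$. It has size $(d/\gamma)^{O(1)}$.

Sparsify $v^\star$ and round its entries toward zero. The result lies in $\mathcal N$ and has margin at least $5\gamma/8$ on a $1-\xi$ fraction of $\mu$. So $\min_{v\in\mathcal N}\mathrm{err}(v)\le\xi$.

The learner returns a vector $\hat v\in\mathcal N$ that minimizes the empirical version of $\mathrm{err}$. With $O(\log|\mathcal N|/\xi^2)$ examples, with probability $0.99$, all empirical values on the corrupted sample are within $\xi+\eta$ of the true ones. Then $\mathrm{err}(\hat v)\le3\xi+2\eta<\rho$, and~\eqref{eq:transfer} with $\theta=0$ completes the proof.
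\end{proof}

For $\rho\le1/2$ the rate $\rho/2$ is optimal, since it suffices to randomize the label of an isolated atom of mass $\rho$.

\medskip\noindent\textbf{Sample Complexity}

The threshold is also visible without noise and without any complexity assumption. For $\beta\ge2C/\log(1/\gamma)$, the next theorem requires $\gamma^{-1/2}$ examples, in a dimension where Theorem~\ref{thm:alg} uses $O(\log(1/\gamma))$. In particular, the factor $\log(1/\tau)$ in Theorem~\ref{thm:sparse} is optimal.

\begin{thm}[Unconditional lower bound]\label{thm:samples}
For all $\gamma,\beta\in(0,1/2]$ there is a dimension $d\le\gamma^{-6}$ in which every learner with expected error at most $0.49$ on $\cP(\gamma,1-\beta,\beta)$ uses at least $2^{-C/\beta}/\gamma$ clean examples.
\end{thm}

\begin{proof}
Let $K=\lceil C_2/\beta\rceil$ for a large absolute constant $C_2$, so that $2\beta_0\le\beta$. Let $A=K/(2\gamma g^2)$, in agreement with~\eqref{eq:params}. We show that $A/4\ge2^{-C/\beta}/\gamma$ examples are needed. If $A<4$, this only says that one example is needed, which is clear. So assume $A\ge4$, and consider a learner that uses $n<A/4$ examples. Then $n+1\le A/2$. Below, $o(1)$ refers to $K\to\infty$, uniformly in $A$.

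Let $S=\lceil A^2g^2\rceil\le\gamma^{-2}$ and $d=S^3$. Put each feature in a hidden set $F$ independently with probability $q=2/S^2$. Then $|F|\ge S$ with probability $1-o(1)$. Let $Z$ be the spike vector whose groups are the singletons outside $F$, each with rate $1$. An example is $(yZ,y)$ for a uniform sign $y$.

Suppose $|F|\ge S$. By Lemma~\ref{lem:spike}, the event that $Z\in[-1,1]^d$ and $\ip{v_F}{Z}\ge\gamma$ fails with probability at most
\[
\kappa=d\,(4/A)^ge^{-g}+2Ke^{-Ag/4}.
\]
Since $d\le8A^6g^6$, we have $A\kappa=o(1/K)$. By Lemma~\ref{lem:spike}(1), conditioning on this event yields a distribution in $\cP(\gamma,1-\beta,\beta)$. It changes the joint law of $n$ training examples and one test example by $o(1)$ in total variation. So it suffices to analyze the unconditioned examples.

View the $n+1$ copies of $Z$ as the rows of a matrix. Over the choice of $F$, its columns are independent with law $(1-q)\nu_0+q\nu_1$, where $\nu_0$ and $\nu_1$ are the laws of a column outside and inside $F$. The law $\nu_1$ arises from $\nu_0$ by conditioning on the absence of downward jumps. That event has probability at least $e^{-2(n+1)/A}\ge1/e$. Hence $d\nu_1/d\nu_0\le e$, and a column has $\chi^2$-divergence at most $2q^2$ from $\nu_0$. The whole matrix has $\chi^2$-divergence at most $(1+2q^2)^d-1\le e^{8/S}-1=o(1)$ from $\nu_0^{\otimes d}$.

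Under $\nu_0^{\otimes d}$ the rows are independent and symmetric, so the test label is independent of everything the learner sees. The learner's expected error, averaged over $F$, is therefore $1/2-o(1)$. It exceeds $0.49$ for some $F$ with $|F|\ge S$.
\end{proof}

\noindent\textbf{Optimality of the Hinge Loss}

By Proposition~\ref{prop:base}, the hinge loss finds a classifier with margin $\gamma/4$ on most of $\mu$ at noise rate $\Omega(\gamma\rho)$. Under the Dense versus Random conjecture, this exponent of $\gamma$ cannot be improved above the threshold.

\begin{thm}[Hardness for large-margin learners]\label{thm:hinge}
Assume the Dense versus Random conjecture. For every $\eps\in(0,1)$ there is a constant $C_\eps$ such that the following holds when $C_\eps/\log(1/\gamma)\le\beta\le1/2$. No efficient algorithm, for all sufficiently small $\gamma$ and all $\mu\in\cP(\gamma,1-\beta,\beta)$ with label noise of rate $\gamma^{1-\eps}$, finds a vector $v\in B_1$ with $\Pr_\mu[\ip{v}{z}\ge\gamma/4]\ge1/2$.
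\end{thm}

\begin{proof}
Use the parameters~\eqref{eq:dvr} with $D=\lceil4/\eps\rceil$, and choose $C_\eps$ so that $2\beta_0\le\beta$. Given a hypergraph with spike vector $Z$, run the algorithm on the examples $(Z,+1)$. If it returns $v\in B_1$, estimate $p=\Pr[\ip{v}{Z}\ge\gamma/4]$ by sampling.

If the hypergraph is spread, then $p\le2\beta_0=o(1)$ by Lemma~\ref{lem:spread}, since $6t=\gamma/5$.

If it is planted, take $v^\star$ from Lemma~\ref{lem:dense} with $P=k$. As in the proof of Theorem~\ref{thm:select}, we may condition on $Z\in[-1,1]^d$ and $|\ip{v^\star}{Z}|\ge\gamma$, and take $\mathrm{sign}\ip{v^\star}{Z}$ as the clean label. By Lemma~\ref{lem:spike}(1), the clean distribution lies in $\cP(\gamma,1-2\beta_0,2\beta_0)$. The noise rate is at most $3P/A=3k^{3-D}\le\gamma^{1-\eps}$. So with probability $2/3-o(1)$ we get $p\ge1/2-o(1)$.

Repeating the test distinguishes the two cases with high probability, which contradicts the conjecture.
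\end{proof}

\appendix
\section{Hinge Loss versus Exhaustive Search}\label{app:base}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Affine halfspaces in $\R^d$ have VC dimension $d+1$. So with probability $0.99$, a clean sample of size $O(d/\xi^2)$ estimates $\Pr_\mu[\ip{v}{z}\le\theta]$ to within $\xi$, simultaneously for all $v$ and $\theta$.

For the first claim, take $\xi=\rho/2$. Let $\hat v\in B_1$ minimize the average of $\max(0,1-\ip{v}{z}/\gamma)$ over the corrupted sample. The vector $v^\star$ pays nothing on clean examples and at most $2/\gamma$ on the others, so the minimum is at most $2\eta/\gamma$. Each example with $\ip{\hat v}{z}\le3\gamma/4$ costs at least $1/4$. Such examples therefore form at most an $8\eta/\gamma+\eta<\rho/2$ fraction of the clean sample, and they have $\mu$-measure less than $\rho$. Now apply~\eqref{eq:transfer} with $\theta=\gamma/4$.

For the second claim, take $\xi=(\rho-2\eta)/2$. Let $\hat v\in B_1$ minimize the fraction of the corrupted sample with $\ip{v}{z}\le\gamma/2$. This fraction is at most $\eta$, as $v^\star$ shows. Hence $\Pr_\mu[\ip{\hat v}{z}\le\gamma/2]\le2\eta+\xi<\rho$, and~\eqref{eq:transfer} applies with $\theta=0$.
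\end{proof}

\end{document}
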